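\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,noend]{algorithm2e}

\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{obs}{Observation}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Utr}{U^{\mathrm{tr}}}
\newcommand{\Ure}{U^{\mathrm{re}}}
\newcommand{\hUtr}{\hat U^{\mathrm{tr}}}
\newcommand{\hUre}{\hat U^{\mathrm{re}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Recovering Retraining Shapley Values from a Single Run of Horizontal Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning lets data owners train a model together, and rewarding them fairly requires knowing what each contributed. The Shapley value answers this question through the models that every coalition would have trained alone. Practical metrics avoid this retraining and measure a per-round surrogate on the record of one run. The completed federated Shapley value of Fan et al.\ is such a metric. Its guarantee assumes that the entries of a utility matrix hidden by client sampling can be filled in. We determine how much one run reveals. Consider $T$ rounds of federated averaging with $N$ clients, a fixed total learning rate, analytic and possibly nonconvex losses, and a model of any dimension. Once $T$ exceeds a fixed power of $N$, the whole utility matrix can be completed with error $T^{-\Theta(\log T/\log N)}$. Moreover, the test-loss curve and the list of participants determine the retraining utilities of all coalitions with error $T^{-\Theta(1/\log N)}$. This gives a consistent estimate of the true Shapley values without retraining. Both exponents are optimal up to constant factors. Client sampling is what makes the second result possible: under full participation, no metric computed from the run is consistent.
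\end{abstract}

\begin{IEEEkeywords}
contribution evaluation, Shapley value, federated learning, minimax rates
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

The data needed to train a good model often belongs to many parties who cannot pool it. In federated learning~\cite{mcmahan}, these parties, called clients, keep their data and send model updates to a server. Clients have little reason to take part unless their rewards reflect their contributions, so the server needs a defensible way to value their data.

The usual standard is the Shapley value~\cite{shapley} of the game in which a coalition is worth the test performance of the model it trains alone~\cite{ghorbani,jia}. We call this the \emph{retraining Shapley value}. Its definition refers to exponentially many training runs, of which the server typically performs one. The federated Shapley value (FedSV) of Wang \textit{et al.}~\cite{wang2020} therefore uses a different game, in which a coalition is credited with the progress its update makes in a single round.

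Fan \textit{et al.}~\cite{fan} observed that client sampling makes FedSV unfair: two clients with equal data are selected in different rounds and receive different rewards. They arranged the one-round utilities in a matrix indexed by rounds and coalitions, bounded its approximate rank for convex losses, and proposed to complete it. Their metric, ComFedSV, is approximately fair \emph{if} the completion is accurate.

Two questions remain. The first is whether accurate completion is possible. Low rank alone does not imply it, because the column of a large coalition is never observed in a sampled round. The second concerns every metric that avoids retraining. Even the complete matrix describes only single steps from the actual trajectory. Can one run tell us how a coalition would have fared over a whole run of its own?

We answer both questions for analytic losses. Random selection makes the model fluctuate, and the server knows the cause of these fluctuations exactly. We show that they reveal the Taylor expansion of counterfactual runs up to order $\Theta(\log T/\log N)$. Our contributions are as follows.

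\begin{enumerate}
\item We give weights, computed from the participation record alone, that express the outcome of any short sequence of client selections as a combination of observed rounds (Propositions~\ref{prop:factor} and~\ref{prop:span}).
\item We complete the utility matrix with error $T^{-c\log T/\log N}$, which is smaller than any power of $T$ for fixed $N$. Neither convexity nor a round with all clients is needed (Theorem~\ref{thm:complete}).
\item Our main result recovers every retraining Shapley value with error $\frac{\log N}{N}T^{-c/\log N}$. The estimator reads only the test losses of the global models and the identities of the participants (Theorem~\ref{thm:retrain}).
\item We prove that no estimator improves either exponent by more than a constant factor. For retraining values, this holds even if the whole utility matrix is revealed (Theorem~\ref{thm:lower}).
\end{enumerate}

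These results describe the information in a run. They are not yet a practical method: the constants are large, and the estimators rely on noise-free updates, as in the model analyzed in~\cite{fan}.

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:fl} fixes the training model,  and Section~\ref{sec:targets} defines the quantities to be estimated. Section~\ref{sec:main} presents the estimators and their optimality. All proofs are in the appendices.

\section{Related Work}\label{sec:related}

\subsection{Shapley-value-based Data Valuation}
Ghorbani and Zou~\cite{ghorbani} and Jia \textit{et al.}~\cite{jia} estimate retraining values by training on sampled coalitions. Tamine \textit{et al.}~\cite{tamine} study the asymptotics of dataset Shapley values and identify a leading term of order $\log N/N$. Local expansions of the utility are used for approximation in~\cite{scale}.

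Other methods work from one run. Song \textit{et al.}~\cite{song} and Liu \textit{et al.}~\cite{liu} assemble coalition models from stored updates. FedSV~\cite{wang2020}, ComFedSV~\cite{fan}, in-run Data Shapley~\cite{inrun} and the trajectory Shapley value~\cite{kuznetsov} define their games along the realized trajectory. Geimer \textit{et al.}~\cite{geimer} address the instability of such scores by generating more samples. We know of no earlier result that recovers retraining values consistently from the unmodified record of a run in arbitrary dimension, or that determines the best possible accuracy.

\subsection{Counterfactual Prediction and System Identification}
Influence functions~\cite{koh} and higher-order expansions~\cite{giordano,gunn} predict the effect of changing the training data. They compute additional derivatives of the training losses, which our server cannot request. Simfluence~\cite{guu} fits a simulator of counterfactual runs to recorded loss curves and evaluates it empirically.

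Our tools come from several sources. The factorization in Section~\ref{sec:signature} is a discrete Chen--Fliess expansion~\cite{chen,fliess} in iterated sums~\cite{diehl}, and regression on such features appears in~\cite{levin}. The closest conceptual precedent is the theory of universal inputs. Sussmann~\cite{sussmann} showed qualitatively that one generic input separates all distinguishable states of an analytic control system. Our spanning proof adapts the block small-ball method of Simchowitz \textit{et al.}~\cite{simchowitz}. Analytic continuation by conformal mapping is classical (see~\cite{trefethen} for its conditioning), as is hiding a hard instance by a rotation~\cite{nemirovski}.

\section{Federated Learning}\label{sec:fl}

Let $I=\{1,\dots,N\}$ be the set of clients, with $N\ge2$. Client $i$ has a loss $F_i$ of a model $w\in\R^d$, and the server has a test loss $\ell$. For a nonempty $S\subseteq I$, put
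\[
F_S=\frac1{|S|}\sum_{i\in S}F_i,\qquad \Phi_S(w)=w-\eta\nabla F_S(w).
\]
A \emph{cohort} is a set of $m$ clients. Unless stated otherwise, $1\le m<N$. As in~\cite{fan}, we study \texttt{FedAvg} with one exact local gradient step:
\[
w^{t+1}=\Phi_{I_t}(w^t),\qquad t=0,\dots,T-1,
\]
where the cohorts $I_t$ are independent and uniform. The learning rate is $\eta=\tau/T$ for a fixed $\tau>0$. The \emph{transcript} consists of the function $\ell$, the point $w^0$, the cohorts, and the uploaded gradients $\nabla F_i(w^t)$ for $i\in I_t$.

For $\K\subseteq\R^d$, let $\K_r$ be the set of points of $\mathbb{C}^d$ at Euclidean distance less than $r$ from $\K$.

\begin{ass}[Analytic losses]\label{ass:main}
There is a convex set $\K\subseteq\R^d$ containing every point reached from $w^0$ by at most $T$ applications of maps $\Phi_S$. The losses $F_1,\dots,F_N,\ell$ extend holomorphically to $\K_3$, and their gradients have norm at most $1$ there.
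\end{ass}

By Cauchy's estimate, the gradients are $1$-Lipschitz on $\K_2$. The numbers are a normalization. A radius $3R$ and a gradient bound $G$ reduce to them by rescaling, which replaces $\tau$ by $\tau G/R$. The assumption thus covers least squares, logistic regression, and networks with analytic activations and loss, whenever the iterates stay in a fixed compact set.

Throughout, $c$ and $C$ are positive constants that depend only on $\tau$ and may change from line to line. They do not depend on $N$, $m$, $T$ or $d$.

\section{Two Targets for Data Valuation in Federated Learning}\label{sec:targets}

All utilities vanish on the empty set. The Shapley value of client $i$ under a utility $U$ is
\[
\phi_i(U)=\frac1N\sum_{S\subseteq I\setminus\{i\}}
\frac{U(S\cup\{i\})-U(S)}{\binom{N-1}{|S|}}.
\]

\begin{defi}[Trajectory and retraining utilities]
The \emph{utility matrix} has entries $U_t(S)=\ell(w^t)-\ell(\Phi_S(w^t))$. The \emph{trajectory utility} is $\Utr=\sum_{t<T}U_t$. The \emph{retraining utility} is
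\[
\Ure(S)=\ell(w^0)-\ell(w_S^T),
\]
where $w_S^0=w^0$ and $w_S^{t+1}=\Phi_S(w_S^t)$.
\end{defi}

ComFedSV aims at $\phi(\Utr)$, which is called the ground truth in~\cite{fan}. The quantity for which it stands in is $\phi(\Ure)$. One might expect full participation to be the best case for estimating both. For $\phi(\Ure)$ it is not.

\begin{obs}[Sampling and analyticity are needed]\label{obs:full}
Let $T\ge C$. If $m=N$, there are two federations in dimension two that satisfy Assumption~\ref{ass:main}, have strongly convex client losses on $\K$, and produce the same transcript, although their values of $\phi_1(\Ure)$ differ by at least $c/N$.

If $m<N$, the same holds with probability tending to one as $T\to\infty$ for $C^\infty$ losses whose derivatives of each order are bounded on $\K$ independently of $N$ and $T$.
\end{obs}

\section{Shapley Values from a Single Run}\label{sec:main}

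We first separate the effect of the cohorts from the effect of the data. We then use this factorization to estimate both targets, and finally show that the rates are optimal.

\subsection{Participation Signature}\label{sec:signature}

For $p\ge1$, let $\mathcal P_p$ be the space of functions of a cohort that are polynomials of degree at most $p$ in its indicator vector. The coordinates of that vector sum to $m$, so monomials of degree exactly $p$ span $\mathcal P_p$. Hence $\dim\mathcal P_p\le N^p$. Since $m<N$, we have $\dim\mathcal P_1=N$.

Choose functions $\chi_\alpha$, orthonormal for a uniform cohort, that include a basis of each $\mathcal P_p$. The \emph{weight} $|\alpha|$ is the least $p\ge1$ with $\chi_\alpha\in\mathcal P_p$. Permutations of the clients preserve $\mathcal P_p$ and act transitively on cohorts. Therefore every cohort $A$ satisfies
\begin{equation}\label{eq:kernel}
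\sum_{|\alpha|\le p}\chi_\alpha(A)^2=\dim\mathcal P_p\le N^p .
\end{equation}

Fix an integer $k\ge1$. Let $\mathcal A$ be the algebra of real polynomials in noncommuting variables $X_\alpha$, with all monomials of total weight above $k$ set to zero. There are at most $2^{p-1}N^p$ monomials of weight $p\ge 1$, so $\dim\mathcal A\le(2N)^k$.

\begin{defi}[Participation signature]
A \emph{word} is a sequence $W=A_1\cdots A_t$ of cohorts. Write $\Phi_W=\Phi_{A_t}\circ\dots\circ\Phi_{A_1}$. The signature of $W$ is the left-to-right product
\[
\sigma(W)=\prod_{s=1}^t\Big(1+\sum_\alpha\chi_\alpha(A_s)X_\alpha\Big)\in\mathcal A .
\]
\end{defi}

The signature does not involve the data. Nevertheless, every analytic measurement of the model is almost linear in it.

\begin{prop}[Factorization]\label{prop:factor}
Let $w\in\K$ and $n\eta\le1/2$. Let $f$ be a scalar or vector valued holomorphic function with $\|f\|\le1$ on the open complex unit ball around $w$. There is a linear map $L_f$ on $\mathcal A$ such that every word $W$ of length at most $n$ satisfies
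\[
\|f(\Phi_W(w))-L_f\,\sigma(W)\|\le2(n\eta)^{k+1}.
\]
\end{prop}

This is a low-rank factorization in which one factor is known. The next result shows that the rounds of a single client suffice to identify the other factor.

\begin{prop}[Spanning]\label{prop:span}
Let $n\ge N^{40k}$ and $i\in I$. Let $A_0,\dots,A_{n-1}$ be independent uniform cohorts, and put $\sigma_s=\sigma(A_0\cdots A_{s-1})$. With probability at least $1-e^{-\sqrt n}$, every word $W$ of length at most $n$ has a representation
\begin{equation}\label{eq:weights}
\sigma(W)=\sum_{s<n:\ i\in A_s}a_s\sigma_s,\qquad \sum_s|a_s|\le n^{5k}.
\end{equation}
\end{prop}

For the upper bounds, assume $T\ge N^{C_0}$ with $C_0=C_0(\tau)$ sufficiently large, and set
\begin{equation}\label{eq:params}
n=\lfloor T^{1/30}\rfloor,\qquad k=\Big\lfloor\frac{\log n}{40\log N}\Big\rfloor .
\end{equation}
Call the sequence $(I_t)$ \emph{rich} if the conclusion of Proposition~\ref{prop:span} holds for every client and every window of $n$ consecutive rounds. This has probability at least $1-NTe^{-\sqrt n}\ge1-1/T$. The event does not depend on the losses.

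Suppose the sequence is rich, and consider a window starting at $t_0$. Apply $L_f$ to~\eqref{eq:weights} and use Proposition~\ref{prop:factor} on both sides. Since $2(1+n^{5k})(n\eta)^{k+1}\le(n^6\eta)^{k+1}$, we obtain
\begin{equation}\label{eq:replay}
\Big\|f(\Phi_W(w^{t_0}))-\sum_sa_sf(w^{t_0+s})\Big\|\le\varepsilon,
\end{equation}
where $\varepsilon:=T^{-3(k+1)/4}$. We call the sum in~\eqref{eq:replay} the \emph{replay} of $f$ along $W$. The word $W$ need not have occurred.

\subsection{Completing the Utility Matrix}

For each client $i$ and round $t$, choose a window containing $t$, and let $t_0$ be its start. Let $\hat g_i^t$ be the replay of $\nabla F_i$ along $I_{t_0}\cdots I_{t-1}$, using the rounds in which $i$ was selected. This involves uploaded gradients only. Define
\[
\hat U_t(S)=\ell(w^t)-\ell\Big(w^t-\frac{\eta}{|S|}\sum_{i\in S}\hat g_i^t\Big)
\]
and $\hUtr=\sum_t\hat U_t$.

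\begin{theorem}[Completion guarantee]\label{thm:complete}
Let $T\ge N^{C_0}$. With probability at least $1-1/T$, simultaneously for all federations satisfying Assumption~\ref{ass:main},
\[
\max_{S\subseteq I}\sum_{t<T}|\hat U_t(S)-U_t(S)|\le\delta:=T^{-c\log T/\log N}.
\]
Consequently, $|\phi_i(\hUtr)-\phi_i(\Utr)|\le2\delta$ for every $i$.
\end{theorem}

The left side is the norm in which~\cite{fan} assumes an accurate completion. We obtain that accuracy by replay, and make no claim about their regularized factorization. Clients with equal data now receive values within $4\delta$ of each other.\footnote{Theorem~1 of~\cite{fan} states $4\delta/N$. The weights $1/\binom{N-1}{|S|}$ in its proof sum to $N$, so that argument also gives $4\delta$.} A client whose marginal contributions all vanish receives at most $2\delta$ in absolute value. Additivity over test losses is exact, because $\hat U_t$ is linear in $\ell$.

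\subsection{Estimating the Retraining Shapley Value}

Put $f=\ell(w^0)-\ell$. Let $H_S(t)$ be the value of $f$ at time $t$ along the gradient flow of $F_S$ from $w^0$. Then $\Ure(S)$ is close to $H_S(\tau)$. We estimate the first $q=\lfloor c_0\log T/\log N\rfloor$ derivatives of $H_S$ at zero, for a small $c_0=c_0(\tau)$, and continue analytically to $\tau$.

Replay is available only for cohorts, but every client is a signed combination of cohorts. For each $i$, fix a set $B\ni i$ of size $m+1$. Then
\begin{equation}\label{eq:signed}
F_i=\sum_{l\in B}F_{B\setminus\{l\}}-mF_{B\setminus\{i\}}=:\sum_A\lambda_{iA}F_A ,
\end{equation}
and $\sum_A|\lambda_{iA}|\le2m$. Let $\hat f(W)$ be the replay of $f$ along $W$ from the first window, using the rounds of client $1$. For $1\le r\le q$, define
\begin{align}
\hat\Delta(A_1,\dots,A_r)&=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}\hat f(A_J),\label{eq:diff}\\
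\hat D_{i_1\dots i_r}&=\sum_{A_1,\dots,A_r}\frac{\hat\Delta(A_1,\dots,A_r)}{\eta^r}\prod_{l=1}^r\lambda_{i_lA_l},\label{eq:Dhat}
\end{align}
where $A_J$ is the subword indexed by $J$.

Let $\Omega\subset\mathbb{C}$ be the set of points at distance less than $1$ from $[0,\tau]$. Let $\psi$ map the unit disc conformally onto $\Omega$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real Taylor coefficients and $\rho:=\psi^{-1}(\tau)\in(0,1)$. Writing $[\zeta^p]$ for the $p$-th Taylor coefficient, put $\beta_r=\sum_{p\le q}\rho^p\,[\zeta^p]\psi(\zeta)^r$. Our estimate is
\begin{equation}\label{eq:Uhat}
\hUre(S)=\sum_{r=1}^q\frac{\beta_r}{r!\,|S|^r}\sum_{i_1,\dots,i_r\in S}\hat D_{i_1\dots i_r}.
\end{equation}

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{Retraining values from one run}\label{alg:main}
\KwIn{cohorts $I_t$ and test losses $\ell(w^t)$ for $t<n$}
Compute the signatures of the prefixes of $I_0\cdots I_{n-1}$\;
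\For{each word $W$ needed in \eqref{eq:diff} and \eqref{eq:Dhat}}{
Solve \eqref{eq:weights} with $i=1$\;
Set $\hat f(W)=\sum_sa_s(\ell(w^0)-\ell(w^s))$\;}
Compute the coefficients $\hat D_{i_1\dots i_r}$ for $r\le q$\;
\Return the Shapley values of the game \eqref{eq:Uhat}\;
\end{algorithm}

\begin{theorem}[Retraining guarantee]\label{thm:retrain}
Let $T\ge N^{C_0}$. With probability at least $1-1/T$, simultaneously for all federations satisfying Assumption~\ref{ass:main},
\begin{align*}
\max_{S\subseteq I}|\hUre(S)-\Ure(S)|&\le T^{-c/\log N},\\
\max_{i\in I}|\phi_i(\hUre)-\phi_i(\Ure)|&\le\frac{\log N}{N}\,T^{-c/\log N}.
\end{align*}
\end{theorem}

Approximate symmetry and zero element therefore hold for the retraining utility itself, and additivity over test losses is again exact. Algorithm~\ref{alg:main} never reads an individual update, so it also applies when the server sees only aggregates.

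The algorithm does not enumerate coalitions. It solves linear programs whose number and size are polynomial in $T$. The game~\eqref{eq:Uhat} is a combination of at most $2N^q\le T$ games of the form $\ind{B\subseteq S}\,|S|^{-r}$. The Shapley values of each are found by grouping coalitions by size.

\subsection{Optimality}

The upper bounds hold even for losses chosen after the cohorts are drawn. The lower bounds hold for losses fixed in advance.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $T\ge CN^2$, and consider any estimator, possibly randomized, that reads the transcript. For each statement below, some federation satisfying Assumption~\ref{ass:main} makes it true with probability at least $1/3$. Its test loss is linear, and its client losses are strongly convex on $\K$.
\begin{enumerate}
\item The error in $\phi_1(\Utr)$ is at least $T^{-C\log T/\log N}$.
\item The error in $\phi_1(\Ure)$ is at least $\frac1NT^{-C/\log N}$.
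\item The error in $\Ure(\{1\})$ is at least $T^{-C/\log N}$.
\end{enumerate}
Statements 2 and 3 remain true if the estimator also receives $\nabla F_i(w^t)$ for all $i\in I$ and $t<T$.
\end{theorem}

For small $\epsilon\le1/\log N$, the run length needed to obtain retraining Shapley values within $\epsilon/N$ is thus $N^{\Theta(\log(1/\epsilon))}$ in the range of the theorem. For fixed $N$, this is polynomial in $1/\epsilon$. When $T$ is a fixed power of $N$, an error of order $1/N$ remains, even after a perfect completion of the utility matrix.

\section{Conclusion and Future Directions}

We have determined, up to constants in the exponents, how accurately one run of \texttt{FedAvg} with analytic losses identifies the utility matrix and the retraining game. Client sampling hides entries of the matrix, but they can be restored with superpolynomially small error. It also supplies information about retraining that full participation can miss entirely.

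Several questions are open. Our constants are not optimized, and the dependence of the upper and lower bounds on $\tau$ does not match. The estimators take high-order differences and are sensitive to noise, so mini-batch updates need a separate analysis. Finally, the hard instances have dimension $T^{O(\log T/\log N)}$, and faster recovery may be possible in low dimension.

\appendices

\section{Derivation of Observation 1}\label{app:obs}

We describe a family of losses that is used again for Theorem~\ref{thm:lower}. Let $\mu=1/20$, $h=\mu\eta$, $b_1=1$, and $b_i=-1/(N-1)$ for $i>1$. Let $x$ and $z$ be the first two coordinates of $w$. They start at zero, and $\|w^0\|\le2$. Put
\begin{equation}\label{eq:template}
F_i(w)=\frac\mu2\ip{w}{(1-G_i)w}-\mu b_ix-\ind{i=1}\Gamma(w).
\end{equation}
Here $G_i$ is symmetric, has norm at most $1/4$, and vanishes on the $x$ and $z$ directions. The real polynomial $\Gamma$ satisfies $|\Gamma|\le10^{-3}$ on the complex ball of radius $7$. By Cauchy's estimate, its gradient and Hessian have norm at most $10^{-3}$ on the ball of radius $5$. We record three facts.

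\emph{(F1)} The real ball $\K$ of radius $2$ is invariant, since on it
\[
\|\Phi_S(w)\|\le2(1-\tfrac34h)+h+10^{-3}\eta\le2 .
\]
On $\K_3$ we have $\|\nabla F_i\|\le7.25\mu+10^{-3}<1$, and on $\K$ each $F_i$ is $\mu/2$-strongly convex. Thus Assumption~\ref{ass:main} holds for every linear $\ell$ with unit gradient.

\emph{(F2)} When client $1$ trains alone, $x^{t+1}\ge(1-h)x^t+h/2$. Hence $x^t\ge c_1$ for $t\ge T/2$, where $c_1=c_1(\tau)>0$.

\emph{(F3)} If $\Gamma=0$, the first coordinate of the sampled run is $\bar x^t=h\sum_{s<t}(1-h)^{t-1-s}b_{I_s}$. The cohort averages $b_{I_s}$ are independent, centered and bounded by $1$. By Hoeffding's inequality, $\max_t|\bar x^t|\le T^{-1/3}$ except with probability $2T\exp(-cT^{1/3})$.

Now take $w=(x,z)$, $G_i=0$, $\ell=-z$ and $\Gamma=\pm z\varphi(x)$, with $\varphi(x)=10^{-6}x^2$. Under full participation the run stays at the origin, where $\nabla\Gamma=0$. Both signs therefore give the same transcript.

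In retraining, coalitions without client $1$ have utility zero. For the others,
\[
z^{t+1}=(1-h)z^t\pm\eta\varphi(x^t)/|S| ,
\]
so $\pm\Ure(S)\ge0$. By (F2), $\pm\Ure(\{1\})\ge c$. The singleton has weight $1/N$ in $\phi_1$, which proves the first claim.

For the second claim, take a $C^\infty$ function $\varphi\ge0$ that vanishes near zero and is positive on $[c_1,\infty)$. Scale it so that the derivative bounds on $\Gamma$ hold at real points. Invariance, strong convexity, (F2) and the retraining argument are unchanged. By (F3), with probability tending to one the sampled run stays where $\varphi$ vanishes identically. \qed

\section{Proof for Proposition 1}

\begin{proof}
Replace $\eta$ by a complex variable $\zeta$ with $|\zeta|<1/n$. Each step has length at most $|\zeta|$, so $n$ steps stay in the unit ball around $w$. Thus $\zeta\mapsto f(\Phi_W(w))$ is holomorphic and bounded by $1$. Its $p$-th Taylor coefficient has norm at most $n^p$. At $\zeta=\eta$, its Taylor polynomial of degree $k$ therefore has error at most $2(n\eta)^{k+1}$.

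It remains to show that this polynomial is linear in $\sigma(W)$. As a formal power series in $\zeta$,
\[
f\circ\Phi_A=f+\sum_{p\ge1}\frac{(-\zeta)^p}{p!}\nabla^pf[\nabla F_A,\dots,\nabla F_A].
\]
The $p$-th term is a polynomial of degree at most $p$ in the indicator vector of $A$. Expanding it in the basis $\chi_\alpha$ gives
\[
f\circ\Phi_A=\Big(1+\sum_\alpha\chi_\alpha(A)E_\alpha\Big)f .
\]
Each $E_\alpha$ is a power series of linear differential operators that is independent of $A$ and divisible by $\zeta^{|\alpha|}$.

The function $f\circ\Phi_W$ is obtained by applying to $f$ the left-to-right product of these operators for $A_1,\dots,A_t$. Products of total weight above $k$ are divisible by $\zeta^{k+1}$. Modulo $\zeta^{k+1}$, the whole product is therefore $\sigma(W)$ with $E_\alpha$ substituted for $X_\alpha$. Define $L_f$ by making this substitution, applying the result to $f$ at $w$, truncating at degree $k$, and setting $\zeta=\eta$.
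\end{proof}

\section{Proof for Proposition 2}

\begin{proof}
Give $\mathcal A$ the $\ell_1$ norm of coefficients, which is submultiplicative. Linear functionals on $\mathcal A$ carry the dual norm.

\emph{Size of signatures.} By~\eqref{eq:kernel}, $|\chi_\alpha|\le N^{|\alpha|/2}$. Let $W$ have length at most $n$. A coefficient of $\sigma(W)$ is a sum over increasing sequences of at most $k$ positions. Inverting each factor by a geometric series shows that a coefficient of $\sigma(W)^{-1}$ is a signed sum over weakly decreasing sequences. In both cases there are at most $n^k$ terms, each of size at most $N^{k/2}$. Hence
\begin{equation}\label{eq:size}
\|\sigma(W)^{\pm1}\|\le(2N)^kn^kN^{k/2}\le n^{2k}.
\end{equation}
If $W$ has length at most $k$, a coefficient of $\sigma(W)$ has at most $2^k$ terms, so $\|\sigma(W)\|\le(4N^{3/2})^k$.

\emph{One functional, one block.} Fix a functional $L$ of norm $1$, and condition on the cohorts before round $s$. Put $L'(X)=L(\sigma_sX)$ and $b=\|L'\|$. By~\eqref{eq:size}, $b\ge n^{-2k}$. Choose a monomial $X_{\alpha_1}\cdots X_{\alpha_r}$, with $0\le r\le k$, on which $|L'|=b$. For independent uniform cohorts $B_1,\dots,B_r$, orthonormality gives
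\[
b=\Big|\E\Big[\prod_{l=1}^r\chi_{\alpha_l}(B_l)\cdot L'\Big(\prod_{l=1}^r(\sigma(B_l)-1)\Big)\Big]\Big| .
\]
Expand the second product into $2^r$ signatures of subwords and apply the Cauchy--Schwarz inequality. We obtain a length $r'\le k$, determined by the past, for which $Z=L(\sigma_{s+r'})$ has conditional second moment at least $4^{-k}b^2$. Also $|Z|\le b(4N^{3/2})^k$. Therefore, conditionally,
\[
\Pr(|Z|\ge2^{-k-1}b)\ge\tfrac34(64N^3)^{-k}\ge\tfrac34N^{-9k}.
\]
Independently of $Z$, the cohort $A_{s+r'}$ contains $i$ with probability at least $1/N$. Put $\kappa=2^{-k-1}n^{-2k}$. With conditional probability at least $N^{-11k}$, some $s'\in[s,s+k]$ thus satisfies $i\in A_{s'}$ and $|L(\sigma_{s'})|\ge\kappa$.

\emph{All functionals.} There are $\lfloor n/(k+1)\rfloor\ge nN^{-2k}$ disjoint blocks of $k+1$ rounds. They all fail for $L$ with probability at most $\exp(-nN^{-13k})\le\exp(-n^{27/40})$.

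The unit sphere of functionals has a net of mesh $\kappa/(2n^{2k})$ whose cardinality is at most
\[
(6n^{2k}/\kappa)^{\dim\mathcal A}\le n^{5k(2N)^k}\le\exp(n^{1/8}\ln n)\le e^{\sqrt n}.
\]
Here we used $n\ge N^{40k}\ge2^{40}$. Except with probability $e^{-\sqrt n}$, every member of the net succeeds in some block. By~\eqref{eq:size}, every functional then satisfies
\[
\max_{s:\ i\in A_s}|L(\sigma_s)|\ge\tfrac\kappa2\|L\|.
\]
By separation, the convex hull of $\{\pm\sigma_s:i\in A_s\}$ contains the ball of radius $\kappa/2$ in $\mathcal A$. This gives~\eqref{eq:weights} with $\sum_s|a_s|\le2n^{2k}/\kappa\le n^{5k}$.
\end{proof}

\section{Proof for Theorem 1}

\begin{proof}
Suppose the cohort sequence is rich. By~\eqref{eq:replay}, $\|\hat g_i^t-\nabla F_i(w^t)\|\le\varepsilon$ for all $i$ and $t$. Since $\ell$ is $1$-Lipschitz on $\K_3$, each entry has error at most $\eta\varepsilon$. Each column therefore has total error at most $\tau\varepsilon$. By~\eqref{eq:params}, $k+1\ge\log T/(2400\log N)$, so $\tau\varepsilon\le\delta$ for a suitable $c$. A Shapley value is an average of differences of two utilities, which gives the bound $2\delta$.
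\end{proof}

\section{Proof for Theorem 2}

\begin{proof}
Suppose the cohort sequence is rich. Choose $c_0$ so small that
\begin{equation}\label{eq:q}
q\le k/2,\qquad\big(2(\tau+1)N^7\big)^q\le T^{1/4}.
\end{equation}
Increasing $C_0$ makes $q$ larger than any given constant. In particular $k\ge2$, so $q+1\le\frac23(k+1)$. Since $T^{-3/4}\le\eta^{2/3}$, we have $\varepsilon\le\eta^{q+1}$.

\emph{Taylor coefficients.} Let $D_S=-\nabla F_S\cdot\nabla$, so that the $r$-th Taylor coefficient of $H_S$ is $D_S^rf(w^0)/r!$. Let $\Delta$ be the sum~\eqref{eq:diff} with $f(\Phi_{A_J}(w^0))$ in place of $\hat f(A_J)$.

As a function of a complex learning rate $\zeta$, this sum is holomorphic and bounded by $2^r$ for $|\zeta|<1/r$. It is the product of the $r$ operators $g\mapsto g\circ\Phi_{A_l}-g$, applied to $f$ at $w^0$. Its series therefore begins with $\zeta^rD_{A_1}\cdots D_{A_r}f(w^0)$. By Cauchy's estimate, the remaining terms at $\zeta=\eta$ total at most $2^{r+1}(r\eta)^{r+1}$. Also $|\hat\Delta-\Delta|\le2^r\varepsilon$ by~\eqref{eq:replay}. Hence
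\[
|\eta^{-r}\hat\Delta-D_{A_1}\cdots D_{A_r}f(w^0)|\le3\cdot2^rr^{r+1}\eta .
\]
By~\eqref{eq:signed}, $D_S=|S|^{-1}\sum_{i\in S}\sum_A\lambda_{iA}D_A$. The factor multiplying $\beta_r$ in~\eqref{eq:Uhat} thus differs from the $r$-th Taylor coefficient of $H_S$ by at most
\begin{equation}\label{eq:coef}
3(4m)^r\frac{r^{r+1}}{r!}\eta\le(12eN)^r\eta\le N^{7r}\eta .
\end{equation}

\emph{Complex time.} The polygon through the points $w_S^t$ lies in $\K$. On $\K_2$ the vector field is bounded by $1$ and is $1$-Lipschitz. By Gr\"onwall's inequality, the gradient flow exists on $[0,\tau]$ and stays within $e^\tau\eta<1$ of that polygon. In particular,
\begin{equation}\label{eq:euler}
|H_S(\tau)-\Ure(S)|\le e^\tau\eta .
\end{equation}
The field is holomorphic and has norm at most $1$. From each real time in $[0,\tau]$, the flow therefore continues holomorphically to a disc of radius $1$, with values in $\K_2$. These continuations agree on overlaps. Thus $H_S$ is holomorphic on $\Omega$, and $|H_S|\le\tau+1$ there.

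For nonempty $S$ and $i\notin S$, we have $\|\nabla F_{S\cup\{i\}}-\nabla F_S\|\le2/(|S|+1)$. Gr\"onwall's inequality along segments from $0$ in the convex set $\Omega$ gives
\begin{equation}\label{eq:marginal}
\sup_\Omega|H_{S\cup\{i\}}-H_S|\le\frac{2e^{\tau+1}}{|S|+1}.
\end{equation}
This also holds for $S=\emptyset$ if we put $H_\emptyset=0$.

\emph{Continuation.} For a bounded holomorphic $H$ on $\Omega$, define
\[
\mathcal E(H)=\sum_{p\le q}\rho^p[\zeta^p]H(\psi(\zeta))=\sum_{r\le q}\beta_r\frac{H^{(r)}(0)}{r!}.
\]
The equality holds because $\psi(0)=0$. Cauchy's estimate on the unit disc yields
\[
|\beta_r|\le\frac{(\tau+1)^r}{1-\rho},\qquad
|\mathcal E(H)-H(\tau)|\le\frac{\rho^{q+1}}{1-\rho}\sup_\Omega|H|.
\]
Put $R(S)=\mathcal E(H_S)-H_S(\tau)$. By~\eqref{eq:q}--\eqref{eq:euler} and $H_S(0)=0$,
\[
|\hUre(S)-\Ure(S)-R(S)|\le CT^{-3/4}.
\]
We have $|R(S)|\le C\rho^q$. By linearity of $\mathcal E$ and~\eqref{eq:marginal}, we also have $|R(S\cup\{i\})-R(S)|\le C\rho^q/(|S|+1)$. Each coalition size has total weight $1/N$ in $\phi_i$, so
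\[
|\phi_i(\hUre)-\phi_i(\Ure)|\le C\rho^q\,\frac{\log N}{N}+CT^{-3/4}.
\]
Finally, $T^{-3/4}\le T^{-1/2}/N$ and $q=\lfloor c_0\log T/\log N\rfloor$. Decreasing $c$ and increasing $C_0$ absorbs the constant factors and gives both bounds.
\end{proof}

\section{Proof for Theorem 3}

We build a federation with two parts. One carries a signal that is substantial when client $1$ trains alone, but tiny along the sampled run. The other keeps the rounds linearly independent, so that it can mask any sufficiently small signal. We use the notation of Appendix~\ref{app:obs}. Since $T\ge C$, constants that depend on $\tau$ are absorbed into powers of $T$, and the exponents written with $O(\cdot)$ are absolute.

\subsection{Separating the Rounds}

Let $j=\lceil4\log T/\log N\rceil$, so that $T^4\le N^j\le T^5$. Let $\chi(A)\in\R^N$ list the basis functions of weight one. Then $\E\,\chi(A)\chi(A)^{\top}$ is the identity, and $\|\chi(A)\|^2=N$ by~\eqref{eq:kernel}. These functions are linear in the indicator vector, so $\chi(A)=\frac1m\sum_{i\in A}\chi^{(i)}$ for some vectors $\chi^{(i)}$. The identity~\eqref{eq:signed}, applied to these vectors, gives $\|\chi^{(i)}\|\le2N^{3/2}$.

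Let $\mathcal H=\bigoplus_{p=0}^j(\R^N)^{\otimes p}$, which has dimension at most $2T^5$. Let $K_i$ tensor on the left by $\chi^{(i)}$ and send level $j$ to zero. Put $G_i=(K_i+K_i^{\top})/T$, so that $\|G_i\|\le1/4$.

Consider a variable $y=(\theta,Y)$, where $\theta$ is a scalar and $Y$ is an operator on $\mathcal H$ with the Frobenius norm. Let $G_i$ act on $Y$ by left multiplication and vanish on all other coordinates. Start from $\theta=1$ and $Y=\mathrm{Id}/\sqrt{\dim\mathcal H}$. When $\Gamma=0$, the losses~\eqref{eq:template} produce $\bar y^t=(\bar\theta^t,\bar Y^t)$, where $\bar\theta^t=(1-h)^t$ and
\[
\bar Y^{t+1}=M_t\bar Y^t,\qquad M_t=1-h+\frac hm\sum_{i\in I_t}G_i .
\]
Here $\|M_t\|\le1$ and $\|1-M_t\|\le2h$, so $\|(\bar Y^t)^{-1}\|\le T^{O(1)}$.

\begin{lemma}\label{lem:lagrange}
With probability at least $1-8T^{-2}$, there are polynomials $P_0,\dots,P_{T-1}$ in $y$ such that $P_t(\bar y^s)=\ind{s=t}$ for all $s,t<T$. Each has degree at most $7j$, and the absolute values of its coefficients sum to at most $T^{O(j)}$.
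\end{lemma}

\begin{proof}
Fix $t$. We multiply three factors, each equal to $1$ at $\bar y^t$. A factor is omitted if it has no rounds to remove.

\emph{Nearby rounds.} Take the product of $(\theta-\bar\theta^s)/(\bar\theta^t-\bar\theta^s)$ over the rounds with $0<|s-t|<j$. The denominators have absolute value at least $c/T$.

\emph{Rounds $s\le t-j$.} For an operator $Z$, apply $Z$ to the unit vector at level $0$, keep the component at level $j$, and multiply by $(T/h)^j$. Call the result $\pi(Z)$. Then $\|\pi(Z)\|\le T^{3j}\|Z\|$. A product of $j$ matrices $M_s$ reaches level $j$ only by going up at every step, so
\[
\pi(M_{t-1}\cdots M_{t-j})=\chi(I_{t-1})\otimes\dots\otimes\chi(I_{t-j})=:\xi .
\]
Put $\Theta(Y)=\pi(Y(\bar Y^{t-j})^{-1})$, so that $\Theta(\bar Y^t)=\xi$. The span $V$ of the vectors $\Theta(\bar Y^s)$ with $s\le t-j$ is independent of $\xi$ and has dimension at most $T$.

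The matrix $\E\,\xi\xi^{\top}$ is the identity, so the squared projection of $\xi$ onto $V$ has mean at most $T$. On the other hand, $\|\xi\|^2=N^j\ge T^4$. By Markov's inequality, $\xi$ is at distance at least $\|\xi\|/2\ge2$ from $V$, except with probability $4T^{-3}$. Hence some linear functional of norm at most $1$ vanishes on $V$ and equals $1$ at $\Theta(\bar Y^t)$. Its composition with $\Theta$ is the second factor.

\emph{Rounds $s\ge t+j$.} Now put
\[
\Theta(Y)=\pi\Big(\sum_{l=0}^{4j}\big(1-Y(\bar Y^{t+j})^{-1}\big)^l\Big).
\]
For $s\ge t+j$, the vector $\Theta(\bar Y^s)$ depends only on cohorts from round $t+j$ onward. Let $M=M_{t+j-1}\cdots M_t$. At $Y=\bar Y^t$, the sum equals $M-M(1-M^{-1})^{4j+1}$. Since $\|1-M^{-1}\|\le Cj/T\le T^{-3/4}$, the vector $\Theta(\bar Y^t)$ is within distance $1$ of
\[
\pi(M)=\chi(I_{t+j-1})\otimes\dots\otimes\chi(I_t).
\]
The previous argument shows that, except with probability $4T^{-3}$, $\Theta(\bar Y^t)$ is at distance at least $1$ from the span of the later vectors. This gives the third factor in the same way.

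The total degree is at most $2j+1+4j\le7j$. The sum of absolute coefficients is submultiplicative. All matrices have size $T^{O(1)}$, and the entries of $Y(\bar Y^s)^{-1}$ have coefficient sums at most $T^{O(1)}$. Each factor therefore has coefficient sum at most $T^{O(j)}$. A union bound over $t$ finishes the proof.
\end{proof}

\subsection{The Hard Federation}

Let $\Psi(y)=((1,y)/20)^{\otimes7j}\in\R^{d_u}$. For a sufficiently large absolute integer $C_1$ and $\Lambda=T^{C_1j}$, we have $d_u\le\Lambda$, and Lemma~\ref{lem:lagrange} gives $P_t=\ip{p_t}{\Psi}$ with $\|p_t\|\le\Lambda$. The map $\Psi$ is bounded by $1$ on the complex ball of radius $7$. It is therefore $1$-Lipschitz on the ball of radius $2$.

Let $w=(x,z,y,u,\nu)$ with $u\in\R^{d_u}$ and $\nu\in\R$. All coordinates except $y$ start at zero. Put $r=18C_1j$, which is even, and use~\eqref{eq:template} with
\[
\Gamma(w)=z\,(x/20)^r+\Lambda^{-2}\ip{u}{\Psi(y)}.
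\]
This satisfies the required bound, so (F1) and (F2) apply.

Call the cohort sequence \emph{good} if the conclusions of (F3) and Lemma~\ref{lem:lagrange} hold and some round omits client $1$. The last condition fails with probability at most $e^{-T/N}$. A sequence is thus good with probability at least $0.9$. Fix a good sequence.

The term $\Gamma$ changes the first coordinate by
\[
|x^t-\bar x^t|\le\frac{\tau r}{10}\max_{s<t}|x^s/20|^{r-1}.
\]
By induction, $|x^t|\le2T^{-1/3}$ for all $t$. Therefore
\begin{equation}\label{eq:tiny}
0\le(x^t/20)^r\le T^{-r/3}=\Lambda^{-6}.
\end{equation}
The unperturbed maps on $y$ are linear contractions, so $\|y^t-\bar y^t\|\le2\tau\Lambda^{-2}$. Each entry of the matrix $(\ip{p_t}{\Psi(y^s)})_{s,t}$ is then within $2\tau/\Lambda\le1/(2T)$ of the corresponding entry of the identity. Its inverse has norm at most $2$ on $\ell_\infty$. Consequently, whenever $|e_s|\le\Lambda^{-6}$ for all $s<T$, some combination $a$ of the $p_t$ satisfies
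\begin{equation}\label{eq:mask}
\Lambda^{-2}\ip{a}{\Psi(y^s)}=e_s,\qquad\|a\|\le\frac{2T}{\Lambda^3}\le\frac1{100\,d_u}.
\end{equation}

The test loss is $\ell(w)=-\ip{v}{w}$ for the unit vector
\[
v=\Big(0,\ \pm\tfrac12,\ 0,\ g,\ \sqrt{3/4-\|g\|^2}\Big),
\]
where $g$ is uniform in the ball of radius $1/2$ in $\R^{d_u}$. The run does not depend on the sign or on $g$. We have $\ip{v}{w^0}=0$ and
\begin{equation}\label{eq:output}
\ip{v}{\nabla F_i(w)}=\mu\ip{v}{w}-\ind{i=1}\,\omega(w),
\end{equation}
where $\omega(w)=\pm\frac12(x/20)^r+\Lambda^{-2}\ip{g}{\Psi(y)}$.

Finally, rotate the whole federation by an independent Haar orthogonal matrix $Q$. This changes no utility and preserves Assumption~\ref{ass:main}. For each sign we now have a distribution on federations that does not depend on the cohorts.

\subsection{Indistinguishability}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on a good cohort sequence. Apart from the cohorts, the estimator sees the image under $Q$ of a list consisting of $v$, $w^0$ and the revealed gradients. The law of this image depends only on the Gram matrix of the list. By~\eqref{eq:output} and the update rule, that matrix depends on $v$ only through the numbers $\omega(w^s)$ for the rounds in which the gradient of client $1$ is revealed.

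Let $a$ be as in~\eqref{eq:mask}. The ball of radius $1/2$ and its translate by $a$ share a fraction at least $(1-2\|a\|)^{d_u}\ge0.98$ of their volume. We can therefore couple two uniform vectors $g,g'$ so that $g'=g+a$ with probability at least $0.98$. If this shift leaves the revealed numbers $\omega(w^s)$ unchanged, we can also couple the rotations so that the two views coincide.

Suppose that the two targets then differ by at least $2\gamma$. With a common random seed, the estimator errs by at least $\gamma$ on one of them. Its failure probability under the equal mixture of the two distributions is thus at least $0.9\cdot0.49>1/3$. The same bound then holds for some fixed federation. It remains to choose the shifts.

\emph{Statement 1.} Use the sign $+$ in both federations. Let $t$ be the first round that omits client $1$, and take $e_s=\Lambda^{-6}\ind{s=t}$ in~\eqref{eq:mask}. The revealed numbers $\omega(w^s)$ are unchanged, and so are all the numbers $\ip{v}{w^s}$. We have $U_s(S)=-\eta\ip{v}{\nabla F_S(w^s)}$. By~\eqref{eq:output}, the shift changes $\Utr(S)$ by $\eta\Lambda^{-6}\ind{1\in S}/|S|$. Hence $\phi_1(\Utr)$ changes by at least $\eta\Lambda^{-6}/N\ge T^{-O(j)}$.

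\emph{Statements 2 and 3.} Use the sign $+$ with $g$ and the sign $-$ with $g'$. By~\eqref{eq:tiny}, we may take $e_s=(x^s/20)^r$ in~\eqref{eq:mask}. Then $\omega(w^s)$ is unchanged in every round, so the views coincide even if all gradients are revealed. Solving the recursion given by~\eqref{eq:output} yields
\[
\Ure(S)=\frac{\eta\,\ind{1\in S}}{|S|}\sum_{t<T}(1-h)^{T-1-t}\,\omega(w_S^t).
\]
The second term of $\omega$ contributes at most $\tau\Lambda^{-2}$ in absolute value. Since $r$ is even, the first term contributes with the chosen sign for every $S$. By (F2), its contribution for $S=\{1\}$ has size at least $e^{-Cj}$. Hence
\begin{align*}
\pm\Ure(\{1\})&\ge e^{-Cj}-\tau\Lambda^{-2},\\
\pm\phi_1(\Ure)&\ge e^{-Cj}/N-\tau\Lambda^{-2}.
\end{align*}
Since $\Lambda\ge T^j$ and $T\ge CN^2$, the subtracted term is at most $e^{-Cj}/(2N)$. All three statements now follow from $j\le5\log T/\log N$.
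\end{proof}

\begin{thebibliography}{99}
\bibitem{mcmahan} B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{AISTATS}, 2017.
\bibitem{shapley} L. S. Shapley, ``A value for $n$-person games,'' in \emph{Contributions to the Theory of Games II}, 1953, pp. 307--317.
\bibitem{ghorbani} A. Ghorbani and J. Zou, ``Data Shapley: Equitable valuation of data for machine learning,'' in \emph{ICML}, 2019.
\bibitem{jia} R. Jia \textit{et al.}, ``Towards efficient data valuation based on the Shapley value,'' in \emph{AISTATS}, 2019.
\bibitem{wang2020} T. Wang, J. Rausch, C. Zhang, R. Jia, and D. Song, ``A principled approach to data valuation for federated learning,'' in \emph{Federated Learning: Privacy and Incentive}. Springer, 2020.
\bibitem{fan} Z. Fan, H. Fang, Z. Zhou, J. Pei, M. P. Friedlander, C. Liu, and Y. Zhang, ``Improving fairness for data valuation in horizontal federated learning,'' in \emph{ICDE}, 2022. arXiv:2109.09046.
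\bibitem{tamine} M. Tamine, B. Heymann, M. Vono, and P. Loiseau, ``An asymptotic analysis of the Shapley value for dataset valuation,'' arXiv:2607.03374, 2026.
\bibitem{scale} ``SCALE: Size-conditioned approximation of Data Shapley via local expansions,'' arXiv:2612.14248, 2026.
\bibitem{song} T. Song, Y. Tong, and S. Wei, ``Profit allocation for federated learning,'' in \emph{IEEE Big Data}, 2019.
\bibitem{liu} Z. Liu, Y. Chen, H. Yu, Y. Liu, and L. Cui, ``GTG-Shapley: Efficient and accurate participant contribution evaluation in federated learning,'' \emph{ACM Trans. Intell. Syst. Technol.}, vol. 13, 2022.
\bibitem{inrun} J. T. Wang, P. Mittal, D. Song, and R. Jia, ``Data Shapley in one training run,'' in \emph{ICLR}, 2025.
\bibitem{kuznetsov} D. Kuznetsov and Z. Wang, ``Fairness-aware federated learning with trajectory Shapley value,'' arXiv:2605.30336, 2026.
\bibitem{geimer} A. Geimer, B. Fiz Pontiveros, and R. State, ``FedRandom: Sampling consistent and accurate contribution values in federated learning,'' arXiv:2602.05693, 2026.
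\bibitem{koh} P. W. Koh and P. Liang, ``Understanding black-box predictions via influence functions,'' in \emph{ICML}, 2017.
\bibitem{giordano} R. Giordano, M. I. Jordan, and T. Broderick, ``A higher-order Swiss army infinitesimal jackknife,'' arXiv preprint, 2019.
\bibitem{gunn} S. Gunn, ``How to sketch a learning algorithm,'' arXiv preprint, 2026.
\bibitem{guu} K. Guu \textit{et al.}, ``Simfluence: Modeling the influence of individual training examples by simulating training runs,'' arXiv preprint, 2023.
\bibitem{chen} K.-T. Chen, ``Integration of paths, geometric invariants and a generalized Baker--Hausdorff formula,'' \emph{Ann. of Math.}, vol. 65, 1957.
\bibitem{fliess} M. Fliess, ``Fonctionnelles causales non lin\'eaires et ind\'etermin\'ees non commutatives,'' \emph{Bull. Soc. Math. France}, vol. 109, 1981.
\bibitem{diehl} J. Diehl, K. Ebrahimi-Fard, and N. Tapia, ``Time-warping invariants of multidimensional time series,'' \emph{Acta Appl. Math.}, vol. 170, 2020.
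\bibitem{levin} D. Levin, T. Lyons, and H. Ni, ``Learning from the past, predicting the statistics for the future, learning an evolving system,'' arXiv preprint, 2013.
\bibitem{sussmann} H. J. Sussmann, ``Single-input observability of continuous-time systems,'' \emph{Math. Systems Theory}, vol. 12, 1979.
\bibitem{simchowitz} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{COLT}, 2018.
\bibitem{trefethen} L. N. Trefethen, ``Quantifying the ill-conditioning of analytic continuation,'' \emph{BIT Numer. Math.}, vol. 60, 2020.
\bibitem{nemirovski} A. S. Nemirovski and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
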